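# The Best Bounded Perturbations for Simultaneous Perturbation Stochastic Approximation with Negligible Bias, and a Sharp π/2 Barrier to Computing Them

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a loss in $p$ variables is minimized from noisy differences $L(\theta+c_k\Delta)-L(\theta-c_k\Delta)$, with every component of $\Delta$ bounded by one. Spall asked in 1992 which distribution for $\Delta$ is best. This paper answers the question for smooth strongly convex losses, Gaussian noise, and $c_k=c/k^\gamma$ with $1/6<\gamma<1/2$, where the bias is asymptotically negligible. The local asymptotic bound on the mean square error of all adaptive procedures is found and is attained with correlated signs. These improve on independent Bernoulli signs for every nondiagonal Hessian, by a factor that can approach $p$. The main result is that the full improvement is computationally out of reach. The optimal error constant can be approximated within $\pi/2+\eta$ in polynomial time, but approximating it within $\pi/2-\eta$ is NP-hard. Unless NP = RP, no polynomial-time procedure comes within a factor $\pi/2-\eta$ of the optimal error on all quadratic losses, even when the Hessian is supplied.

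## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) estimates a minimizer from two noisy loss measurements per iteration, taken on either side of the iterate along a random vector $\Delta_k$. In introducing it, Spall [1] required the components of $\Delta_k$ to be bounded, symmetric, and independent, and he used Bernoulli signs in his experiments. The first of his closing questions was to find the best distribution, or failing that a good one. He suggested that a continuous distribution might sometimes do better.

We study this question for a fixed bound on the components. The perturbation sizes lie in the range where the asymptotic bias vanishes, which includes the choice $\gamma=1/4$ of the experiments in [1]. Let $H$ be the Hessian at the minimizer, and let $\mathcal C_p$ be the set of matrices $E\Delta\Delta^T$ for random $\Delta\in\{\pm1\}^p$. Under the conditions of Section II, the best constant in the mean square error (MSE) is

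$$\Phi(H)=\min_{\Sigma\in\mathcal C_p}\operatorname{tr}(H^{-2}\Sigma^{-1}).$$

Independent components give at best $\operatorname{tr}H^{-2}$, which can be almost $p$ times larger. The signs of a suitable Gaussian vector give at most $(\pi/2)\Phi(H)$. Our main result is that no polynomial-time method lowers the factor $\pi/2$ for all $H$, unless NP = RP. This holds however the perturbations are adapted to the data and however the final estimate is formed.

Sadegh and Spall [2] proved that Bernoulli signs are asymptotically best among independent, identically distributed components. Cao [3] studied small samples. Matrix gains for SPSA appear in [4], and Zhu [5] shaped the perturbation covariance by an estimated Hessian. Hessian-dependent rates in Euclidean geometry are given in [6] and [7], and minimax rates up to constant factors in [8]. The trace criterion is classical in experimental design, and our statistical arguments use standard tools. The Gaussian sign construction and its factor $\pi/2$ come from Goemans and Williamson [9] and Nesterov [10]. Manchester [11] applied them to amplitude-constrained input design.

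The new ingredient is the matching hardness result. Pitowsky [12] showed that exact membership in correlation polytopes is NP-complete, and Zhang [13] proved hardness for a different covariance design problem over signs. The closest result is that of Briët, Regev, and Saket [14]: maximizing a positive semidefinite form over sign vectors is NP-hard within $\pi/2-\eta$. That concerns linear optimization over $\mathcal C_p$, whereas $\Phi$ is tied to membership in $\mathcal C_p$, and the usual equivalence of these problems does not preserve constant factors. Our reduction must write down the correlation matrix of a random solution to an NP-hard problem without knowing any solution. It does so by combining the method of [14] and [15] with the idea of a zero-knowledge proof [16]. Broadbent and Grilo [17] used a related idea for quantum marginals.

Section II defines the procedures and the criterion. Section III proves the efficiency bound and attains it. Section IV compares independent, optimal, and Gaussian signs. Section V proves the computational lower bound, and Section VI discusses what remains open.

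## II. The Procedures and the Design Criterion

At step $k$ a *difference procedure* chooses a center $\theta_k\in R^p$ and a perturbation $\Delta_k\in[-1,1]^p$, and observes

$$d_k=L(\theta_k+c_k\Delta_k)-L(\theta_k-c_k\Delta_k)+\epsilon_k. \tag{2.1}$$

These choices, and the estimate $\hat\theta_n$ reported after $n$ steps, may be arbitrary randomized functions of the past. We assume the following.

**A1:** $L$ has bounded continuous third derivatives, and $\lambda I\preceq\nabla^2L\preceq\Lambda I$ for known $0<\lambda\le\Lambda$.

**A2:** $\epsilon_k$ is $N(0,\sigma^2)$ and is independent of the past and of $(\theta_k,\Delta_k)$.

**A3:** $c_k=c/k^\gamma$ with $c>0$ and $1/6<\gamma<1/2$.

*Remarks on the conditions:* As in SPSA, only the difference of each pair of measurements is used. The bound on $\Delta_k$ is that of [1, Lemma 1], normalized to one.

Write $g=\nabla L$, let $\theta^*$ be the minimizer, and put

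$$H=\nabla^2L(\theta^*),\qquad \beta=1-2\gamma,\qquad J_n=\frac4{\sigma^2}\sum_{k=1}^nc_k^2\sim\frac{4c^2n^\beta}{\beta\sigma^2}.$$

Unmarked vector norms are Euclidean. For $\Sigma\succeq0$ define

$$V(H,\Sigma)=\operatorname{tr}(H^{-1}\Sigma^{-1}H^{-1}),$$

with $V=\infty$ if $\Sigma$ is singular. This function is convex and decreasing in $\Sigma$, and $\Phi(H)$ is its minimum on the polytope $\mathcal C_p$. Note that $I\in\mathcal C_p$.

*Lemma 1:* Let $\Sigma=E\Delta\Delta^T$ for a random $\Delta\in[-1,1]^p$. Then $V(H,\Sigma)\ge\Phi(H)$, strictly unless $\Delta\in\{\pm1\}^p$ a.s. If $\Sigma$ is nonsingular, then for every orthogonal projector $P$,

$$[\operatorname{tr}(H^{-1}P)]^2\le V(H,\Sigma)\operatorname{tr}(P\Sigma). \tag{2.2}$$

*Proof:* Given $\Delta$, draw independent signs with means $\Delta_i$. Their unconditional second moment matrix is $\Sigma+\operatorname{diag}(1-E\Delta_i^2)\in\mathcal C_p$. Since $H^{-2}\succ0$, a nonzero addition of this kind strictly lowers any finite value of $V$. Inequality (2.2) is the Cauchy–Schwarz inequality for the matrices $\Sigma^{-1/2}H^{-1}$ and $\Sigma^{1/2}P$. Q.E.D.

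Thus a continuous distribution never minimizes the criterion.

## III. The Efficiency Bound and Its Attainment

### A. The Lower Bound

Let $L_b(\theta)=L(\theta)-b^T\theta$. Denote its minimizer by $\theta_b^*$ and expectation under this loss by $E_b$.

*Proposition 1:* Let A1–A3 hold, and consider any difference procedure, which may know $L$ but not $b$.

i) If $L(\theta)=\frac12\theta^TH\theta$, then for every $n$,
$$\sup_bE_b\|\hat\theta_n-\theta_b^*\|^2\ge\Phi(H)/J_n.$$

ii) For general $L$ and every $\delta>0$,
$$\liminf_{n\to\infty}J_n\sup_{\|b\|\le\delta}E_b\|\hat\theta_n-\theta_b^*\|^2\ge\Phi(H).$$

iii) If $E_b\Delta_{ki}\Delta_{kj}=0$ for all $b$, $k$, and $i\ne j$, both bounds hold with $\operatorname{tr}H^{-2}$ in place of $\Phi(H)$.

*Proof:* Give $b$ the prior $N(0,\tau^2I)$. Up to a known term, $d_k$ equals $-2c_k\Delta_k^Tb+\epsilon_k$. The rule for choosing $(\theta_k,\Delta_k)$ contributes likelihood factors that do not involve $b$. Hence the posterior is normal with precision matrix $(\tau^{-2}+J_n)\bar\Sigma$, where

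$$\bar\Sigma=\frac{\tau^{-2}I+4\sigma^{-2}\sum_{k\le n}c_k^2\Delta_k\Delta_k^T}{\tau^{-2}+J_n}. \tag{3.1}$$

Every estimate $T$ therefore satisfies

$$E\|T-H^{-1}b\|^2\ge\frac{EV(H,\bar\Sigma)}{\tau^{-2}+J_n}. \tag{3.2}$$

On each sample path, $\bar\Sigma$ is the second moment matrix of a distribution on the cube. So $V(H,\bar\Sigma)\ge\Phi(H)$ by Lemma 1. Letting $\tau\to\infty$ proves i).

For ii), A1 gives $\|\theta_b^*-\theta^*\|\le\|b\|/\lambda$. Expanding $b=g(\theta_b^*)$ then gives
$$\theta_b^*-\theta^*=H^{-1}b+O(\|b\|^2)$$
uniformly in $b$. Project $\hat\theta_n$ onto the ball of radius $\delta/\lambda$ about $\theta^*$; this does not increase its error when $\|b\|\le\delta$. Take $\tau=J_n^{-1/3}$. Then $\tau^{-2}=o(J_n)$, the remainder above has root mean square $o(J_n^{-1/2})$, and the event $\|b\|>\delta$ contributes $o(J_n^{-1})$ to the Bayes risk. Now apply (3.2) to $T=\hat\theta_n-\theta^*$.

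In case iii), $E\bar\Sigma\preceq I$. Jensen's inequality gives $EV(H,\bar\Sigma)\ge\operatorname{tr}H^{-2}$. Q.E.D.

### B. An Algorithm Attaining the Bound

Fix $\rho\ge1$ and a starting point $\theta_1$. In this subsection $k$ counts updates of the recursion

$$\theta_{k+1}=\theta_k-\frac\beta kH_k^{-1}\hat g_k,\qquad \hat g_k=\Sigma_k^{-1}\Delta_k\frac{d_k}{2\tilde c_k}. \tag{3.3}$$

Here $H_k$ is a Hessian estimate and $\tilde c_k$ is the perturbation size in force. The sign vector $\Delta_k$ is drawn from a distribution whose second moment matrix satisfies

$$V(H_k,\Sigma_k)\le\rho\,\Phi(H_k). \tag{3.4}$$

For independent Bernoulli signs, $\hat g_k$ is the gradient estimate of [1].

The matrix $H_k$ is recomputed whenever $k$ is a power of two. Put $\nu=\beta/4$ and $h=k^{-\nu}$, and let $u_i$ be the coordinate vectors. For each $(i,l)$, take $\lceil k^{1-\nu}\rceil$ differences with perturbation $u_l$ at each of the centers $\theta_k\pm hu_i$. Average the difference quotients at each center, subtract, and divide by $2h$. Symmetrize the resulting matrix and clip its eigenvalues to $[\lambda,\Lambda]$.

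Only $O(k^{1-\nu})$ such steps precede update $k$. Hence $n$ steps contain $n-o(n)$ updates, and $\tilde c_k\sim ck^{-\gamma}$. Let $\hat\theta_n$ be the latest iterate after $n$ steps.

*Proposition 2:* Under A1–A3,
$$\limsup_{n\to\infty}J_nE\|\hat\theta_n-\theta^*\|^2\le\rho\,\Phi(H).$$

*Proof:* Let $e_k=\theta_k-\theta^*$, and let $E_k$ denote expectation given everything before $\Delta_k$ is drawn. All order terms below have nonrandom constants. By (3.4), $\operatorname{tr}\Sigma_k^{-1}\le\rho p\Lambda^2/\lambda^2$. Taylor's theorem then gives

$$\hat g_k=\Sigma_k^{-1}\Delta_k\left[\Delta_k^Tg(\theta_k)+O(k^{-2\gamma})+\frac{\epsilon_k}{2\tilde c_k}\right],\qquad E_k\hat g_k=g(\theta_k)+O(k^{-2\gamma}). \tag{3.5}$$

We first bound all moments of $e_k$. Put $a=\beta\lambda/\Lambda$ and
$$U_k=L(\theta_k)-L(\theta^*),\qquad Z_k=U_k+k^{-a/2},\qquad D_k=Z_{k+1}/Z_k-1.$$
Use (3.5), the bounds $2\lambda U_k\le\|g(\theta_k)\|^2\le2\Lambda U_k$, and $4\gamma>\beta$. They give

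$$E_kU_{k+1}\le\left(1-\frac ak+O(k^{-2})\right)U_k+O(k^{-1-\beta}).$$

Since $a/2<\beta$, it follows that $E_kD_k\le-(a/2-o(1))/k$.

Let $\omega=1-\gamma-a/4$, which lies in $(1/2,1)$. By (3.5),
$$\|\theta_{k+1}-\theta_k\|\le Ck^{-\omega}Z_k^{1/2}(1+|\epsilon_k|),$$
and so $|D_k|\le C'k^{-\omega}(1+|\epsilon_k|)^2$. Thus $E_k|D_k|^j=o(1/k)$ for every $j\ge2$. For each positive integer $m$, the binomial theorem gives $E_k(1+D_k)^m\le1-ma/(4k)$ for large $k$. Therefore

$$E\|e_k\|^{2m}=O(k^{-ma/4}). \tag{3.6}$$

When $H_k$ is recomputed, each entry has error $O(h+k^{-2\gamma}/h+\|e_k\|)$ plus a normal term with standard deviation $O(k^{-\beta/8})$. Symmetrizing and clipping do not increase the Frobenius error. Fix a small $\delta>0$. By (3.6), the probability of the event $\|e_k\|+\|H_k-H\|_F>\delta$ decreases faster than any power of $k$. By the Cauchy–Schwarz inequality, so does its contribution to $E\|e_{k+1}\|^2$.

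Off this event,
$$H_k^{-1}g(\theta_k)=e_k+O(\delta\|e_k\|),\qquad \Phi(H_k)\le(1+O(\delta))\Phi(H).$$
Moreover, by (3.5),
$$E_k\|H_k^{-1}\hat g_k\|^2=\frac{\sigma^2V(H_k,\Sigma_k)}{4\tilde c_k^2}+O(1+\|e_k\|^2).$$
Expand $\|e_{k+1}\|^2$ and bound the bias term by $k^{-2\gamma}\|e_k\|\le\delta\|e_k\|^2+k^{-4\gamma}/\delta$. For large $k$, with $C$ independent of $\delta$,

$$E\|e_{k+1}\|^2\le\left(1-\frac{2\beta-C\delta}k\right)E\|e_k\|^2+\left(\frac{\beta^2\sigma^2\rho\,\Phi(H)}{4c^2}+C\delta\right)k^{-1-\beta}.$$

Chung's lemma [18] states that $x_{k+1}\le(1-A/k)x_k+Bk^{-1-\beta}$, with $A>\beta$ and $B>0$, implies $\limsup k^\beta x_k\le B/(A-\beta)$. Apply it and let $\delta\to0$. Q.E.D.

*Note:* With $\rho=1$, the constant of Proposition 1 is attained at every loss without prior knowledge of $H$. With independent Bernoulli signs, the same proof gives the constant $\operatorname{tr}H^{-2}$.

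## IV. Relative Efficiency of Independent and Correlated Signs

By Section III, the MSE lost through independence is the factor $\operatorname{tr}H^{-2}/\Phi(H)$.

*Proposition 3:* Let $H\succ0$.

i) The ratio $\operatorname{tr}H^{-2}/\Phi(H)$ lies in $[1,p]$. It equals one if and only if $H$ is diagonal, and its supremum over $H$ is $p$.

ii) If $H^{-1}\in\mathcal C_p$, then $\Phi(H)=p$.

iii) Let $Y$ minimize $V(H,Y)$ over positive semidefinite matrices with unit diagonal. The signs of an $N(0,Y)$ vector have a second moment matrix $\Sigma$ with $V(H,\Sigma)\le\frac\pi2\Phi(H)$.

*Proof:* Taking $P=I$ in (2.2) gives
$$\Phi(H)\ge(\operatorname{tr}H^{-1})^2/p\ge\operatorname{tr}H^{-2}/p.$$
Together with the choices $\Sigma=I$ and $\Sigma=H^{-1}$, this proves the range in i), and ii).

The polytope $\mathcal C_p$ contains $I\pm(u_iu_j^T+u_ju_i^T)$ for all $i\ne j$, and all its members have unit diagonal. The gradient of $V(H,\cdot)$ at $I$ is $-H^{-2}$. By convexity, $I$ is optimal exactly when $H^{-2}$, or equivalently $H$, is diagonal. For $H^{-1}=(1-\delta)\mathbf 1\mathbf 1^T+\delta I\in\mathcal C_p$, the ratio is $1+(p-1)(1-\delta)^2$, which tends to $p$ as $\delta\to0$.

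For iii) we follow [10]. The signs have $\Sigma_{ij}=\frac2\pi\arcsin Y_{ij}$. The power series of $\arcsin x-x$ has nonnegative coefficients, so the Schur product theorem gives $\Sigma\succeq\frac2\pi Y$. Finally $V(H,Y)\le\Phi(H)$, because every member of $\mathcal C_p$ is a candidate for $Y$. Q.E.D.

As an example, let $p\ge3$ parameters be coupled around a ring:
$$L(\theta)=\tfrac12\sum_i(\theta_i-\theta_{i+1})^2+\frac{\|\theta\|^2}{2p^2}.$$
The eigenvalues of $H$ are $p^{-2}+4\sin^2(\pi j/p)$. Hence $\operatorname{tr}H^{-2}\ge p^4$ and $\operatorname{tr}H^{-1}\le p^2+(p^2-1)/12$. The matrix $Y=pH^{-1}/\operatorname{tr}H^{-1}$ has unit diagonal, and its Gaussian signs give $V\le\frac\pi2(\operatorname{tr}H^{-1})^2/p<2p^3$. They reduce the MSE constant by a factor greater than $p/2$.

Questions of computation must be posed at a finite horizon, since an indefinitely long run has time for exhaustive search. From now on $c,\gamma,\sigma$ are fixed rationals, and the loss is
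$$\tfrac12\theta^TH\theta-b^T\theta$$
with $H$ rational and supplied as input. A *polynomial-time procedure* is a randomized Turing machine that reads each $d_k$ to the precision it requests. Its horizon $n$ is computed from $H$, and its expected running time is polynomial in the bit length of $H$ and in $\log(2+\|b\|)$.

*Proposition 4:* For these quadratic losses, under A2 and A3, each $\eta>0$ has a constant $C_\eta$ with the following property. Whenever $n^\beta\ge C_\eta p^2$, some procedure has MSE at most $(1+\eta)\Phi(H)/J_n$ for all $b$. At the least such $n$, a polynomial-time procedure has MSE at most $(\pi/2+\eta)\Phi(H)/J_n$ for all $b$.

*Proof:* Start with the optimal distribution or with that of Proposition 3 iii), and call its second moment matrix $\Sigma$. In the second case $Y$ solves a semidefinite program, which can be solved to any fixed relative accuracy in polynomial time. Mix in independent signs with probability $\delta$, obtaining $\Sigma'=(1-\delta)\Sigma+\delta I$.

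Draw $\Delta_1,\dots,\Delta_n$ independently, and let $\hat\Sigma=\sum c_k^2\Delta_k\Delta_k^T/\sum c_k^2$. Each weight in this average is at most $n^{-\beta}$, so
$$E\|\hat\Sigma-\Sigma'\|_F^2\le p^2n^{-\beta}.$$
If $n^\beta\ge2p^2/\delta^4$, then $\|\hat\Sigma-\Sigma'\|_F\le\delta^2$ with probability at least $1/2$. Redraw until this holds, before taking any measurement. Then $\hat\Sigma\succeq(1-\delta)^2\Sigma$.

Use the center zero at every step. The least squares estimate $\hat b$ is unbiased with covariance $(J_n\hat\Sigma)^{-1}$. So $H^{-1}\hat b$ has MSE at most $(1-\delta)^{-2}V(H,\Sigma)/J_n$. Take $\delta$ small enough to leave room for numerical rounding. Q.E.D.

## V. The Computational Lower Bound

We use three published results.

**F1** (Petrank [19]): For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic. Call the latter graphs *far*.

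**F2** (Raz [20]): Suppose a two-player one-round game has value at most $1-\varepsilon$ and answer sets of size at most $A$. Then its $r$-fold parallel repetition has value at most $\zeta^r$, where $\zeta<1$ depends only on $\varepsilon$ and $A$.

**F3** (a case of the mean central limit theorem [21]): There is an absolute constant $C_0$ such that, for independent uniform signs $z_\ell$ and every real vector $f$,
$$E\Big|\sum_\ell f(\ell)z_\ell\Big|\le\sqrt{2/\pi}\,\|f\|+C_0\|f\|_\infty.$$

### A. Constraints Whose Pairwise Distributions Are Known

Given a graph $G$, we build a system of constraints over the field $\mathbb F_3$. The index $i$ ranges over the integers modulo 3. Each vertex $u$ has three variables $x_{u,i}$, whose sum represents its color. Each edge $e=(u,u')$ has its own variables:

- signs $s_1,s_2,s_3\in\{1,-1\}\subset\mathbb F_3$;
- masks $m_{j,i}\in\mathbb F_3$ for $j=1,2,3$;
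- intermediate values $w_{j,i}\in\mathbb F_3$ for $j=1,2$.

Abbreviate $w_{0,i}=x_{u,i}-x_{u',i}$ and $(w_{3,0},w_{3,1},w_{3,2})=(1,0,0)$. The edge has nine constraints, indexed by $(e,j,i)$:

$$w_{j,i}=s_jw_{j-1,i}+m_{j,i}-m_{j,i+1},\qquad j=1,2,3. \tag{5.1}$$

Each constraint has at most 6 variables and at most 162 satisfying assignments. Summing over $i$ cancels the masks, so the nine constraints together imply

$$s_1s_2s_3\sum_i(x_{u,i}-x_{u',i})=1. \tag{5.2}$$

For two constraints $C,C'$, possibly equal, define a distribution $\mu_{C,C'}$ on their variables as follows. Choose their sign variables independently and uniformly. Then choose their other variables uniformly subject to $C$ and $C'$. This is possible because each of two distinct constraints has a mask that the other lacks. No coloring is needed to compute $\mu_{C,C'}$.

*Lemma 2:*

i) If $G$ is far, every assignment violates at least a fraction $\varepsilon_0/9$ of the constraints.

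ii) If $G$ is 3-colorable, there is a random solution of the whole system whose restriction to every pair $C,C'$ has distribution $\mu_{C,C'}$.

iii) For any $G$, suppose a variable $x$ occurs in both $C_1$ and $C_2$. Then the joint distribution of $x$ and the variables of $C'$ is the same under $\mu_{C_1,C'}$ and $\mu_{C_2,C'}$.

*Proof:* For i), color $u$ by $\sum_ix_{u,i}$. By (5.2), each monochromatic edge has a violated constraint.

For ii), let $\chi$ be a proper coloring with values in $\mathbb F_3$. Independently for each edge, choose the signs uniformly subject to $s_1s_2s_3=\chi(u)-\chi(u')$. Any two distinct sign variables are then independent and uniform. Given the signs, the constraints and the equations $\sum_ix_{u,i}=\chi(u)$ define an affine space. Choose the remaining variables uniformly in it.

We claim that, given the signs, every solution of $C$ and $C'$ extends to a point of this space. Pick $i_0$ different from the last indices of both $C$ and $C'$. Consider any other constraint $(e,j,i)$ with $i\ne i_0$. It shares a mask with $(e,j,i_0)$, and this mask occurs in no third constraint. Reserve these masks and all the variables $x_{u,i_0},w_{1,i_0},w_{2,i_0}$. None of them occurs in $C$ or $C'$. Give every other unassigned variable the value zero, and then proceed in order:

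1. Use each reserved mask to satisfy its constraint $(e,j,i)$.
2. Choose each $x_{u,i_0}$ so that $\sum_ix_{u,i}=\chi(u)$.
3. For each edge, choose $w_{1,i_0}$ and then $w_{2,i_0}$ to satisfy $(e,1,i_0)$ and $(e,2,i_0)$.

The last constraint $(e,3,i_0)$ follows from the other eight, since (5.2) holds by the choice of signs. This proves the claim and shows that the affine space is nonempty. An affine surjection carries the uniform distribution to the uniform distribution, so ii) follows.

For iii), the three constraints belong to at most three edges. These edges form a 3-colorable graph, and we apply ii) to that graph. Q.E.D.

### B. From Constraints to a Matrix

*Lemma 3:* For each $\eta>0$ there is a polynomial-time algorithm that maps a graph $G$ to a rational symmetric $p\times p$ matrix $X$ with unit diagonal, such that:

i) if $G$ is 3-colorable, then $X\in\mathcal C_p$;

ii) if $G$ is far, every $y$ in the column space of $X$ satisfies
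$$\|y\|_1\le(\sqrt{2/\pi}+\eta)\sqrt p\,\|y\|.$$

*Proof:* We use Khot's smooth form of parallel repetition [22]. The decoding at the end follows [14] and [15].

*The game.* Choose a constraint uniformly and one of its variables uniformly. One player sees the constraint and names a satisfying assignment. The other sees the variable and names a value. They win if they agree. If $G$ is far, Lemma 2 i) bounds the value by $1-\varepsilon_0/54$. Let $\zeta$ be the corresponding constant in F2.

Put $\kappa=\min\{1,\eta/(3C_0)\}$, choose $r$ with $\zeta^r\le\kappa^6/8$, and set
$$t=162^r,\qquad R=\lceil r(16t^2/\kappa^4)^2\rceil,\qquad N=162^R.$$
All these constants are independent of $G$.

Let $v$ range over $R$-tuples of constraints. A *label* $\ell$ of $v$ consists of one satisfying assignment for each position, with no consistency required between positions. Number the labels of each $v$ by distinct elements of $\{1,\dots,N\}$.

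From a uniform $v$, form a random tuple $q$ by choosing $r$ positions uniformly and replacing the constraint in each by a uniformly chosen variable of it. Restriction maps labels of $v$ to assignments for $q$; denote this map by $\pi_{vq}$. It has three properties.

a) Each fiber has at most $t$ elements.

b) Given $v$, two distinct labels have the same image with probability at most $r/R$. Indeed, they differ at some position, and that position must be replaced.

c) If $G$ is far, any choices $\ell_v$ and $\ell_q$ satisfy $\Pr\{\pi_{vq}(\ell_v)=\ell_q\}\le\zeta^r$. To see this, condition on the replaced positions and on the constraints elsewhere. What remains is the $r$-fold repeated game.

*The matrix.* Index the $p$ coordinates by pairs $(v,z)$ with $z\in\{\pm1\}^N$. Define

$$X_{(v,z),(v',z')}=\sum_{\ell,\ell'}z_\ell z'_{\ell'}\prod_{j=1}^R\mu_{v_j,v'_j}(\ell_j,\ell'_j), \tag{5.3}$$

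where $\ell$ and $\ell'$ range over the labels of $v$ and $v'$. This matrix is symmetric and computable in polynomial time. Its diagonal entries are one, because under $\mu_{C,C}$ the two assignments coincide.

*Colorable graphs.* Draw $R$ independent solutions as in Lemma 2 ii). Let $\ell_v$ be the label whose $j$th entry is the restriction of the $j$th solution to $v_j$. Then $\Delta_{(v,z)}=z_{\ell_v}$ is a random sign vector with $E\Delta\Delta^T=X$. This proves i).

*Far graphs.* Every column of $X$, and hence every $y$ in the column space, has the form
$$y_{(v,z)}=\sum_\ell f_v(\ell)z_\ell,$$
where the fiber sums

$$f_q(\alpha)=\sum_{\ell:\ \pi_{vq}(\ell)=\alpha}f_v(\ell) \tag{5.4}$$

are the same for all $v$ that can give rise to $q$. For a column, this follows by applying Lemma 2 iii) to each replaced position in (5.3).

Normalize $y$ so that $\|y\|^2=p$. Equivalently, $E\|f_v\|^2=1$ for uniform $v$. By F3,

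$$\|y\|_1/p\le\sqrt{2/\pi}+C_0E\|f_v\|_\infty. \tag{5.5}$$

Call $v$ *heavy* if $\|f_v\|_\infty\ge\kappa$ and $\|f_v\|\le1/\kappa$. Let $h$ be the fraction of heavy tuples. The tuples with $\|f_v\|_\infty<\kappa$ contribute at most $\kappa$ to $E\|f_v\|_\infty$. Those with $\|f_v\|>1/\kappa$ contribute at most $\kappa E\|f_v\|^2=\kappa$. Applying the Cauchy–Schwarz inequality to the heavy tuples, we obtain

$$E\|f_v\|_\infty\le2\kappa+\sqrt h. \tag{5.6}$$

For heavy $v$ define
$$S_v=\{\ell:|f_v(\ell)|\ge\kappa/(4t)\},\qquad T_v=\{\ell:|f_v(\ell)|\ge\kappa/2\}.$$
Then $|S_v|\le16t^2/\kappa^4$ and $1\le|T_v|\le4/\kappa^4$. Call $(v,q)$ *good* if $v$ is heavy and $\pi_{vq}$ is injective on $S_v$. By b) and the choice of $R$, a random pair is good with probability at least $h/2$.

Let $\ell_q$ maximize $|f_q|$, with ties broken in a fixed order. By (5.4), this choice depends only on $q$. In a good pair, each fiber contains at most one member of $S_v$. By a), its other members contribute at most $\kappa/4$ in absolute value to (5.4). The fiber containing the largest entry of $f_v$ therefore shows that $|f_q(\ell_q)|\ge3\kappa/4$. It follows in turn that the fiber over $\ell_q$ meets $T_v$.

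Now choose $\ell_v$ uniformly in $T_v$ for each heavy $v$, and arbitrarily otherwise. The probability of agreement is at least $(h/2)(\kappa^4/4)$. By c),
$$h\le8\zeta^r/\kappa^4\le\kappa^2.$$
Substitution in (5.6) and (5.5) proves ii). Q.E.D.

### C. The Main Results

*Proposition 5:* For every $\eta\in(0,1/2)$, it is NP-hard, under polynomial-time Turing reductions, to distinguish rational $p\times p$ matrices $H\succ0$ with
$$\Phi(H)=p$$
from those with
$$\Phi(H)\ge(\pi/2-\eta)p.$$

*Proof:* Apply Lemma 3 with a small rational $\delta$ in place of $\eta$. If $X$ is not positive semidefinite, then $G$ is not 3-colorable and the instance of F1 is decided. Otherwise put
$$H=[(1-\delta)X+\delta I]^{-1}.$$

If $G$ is 3-colorable, then $H^{-1}\in\mathcal C_p$, and $\Phi(H)=p$ by Proposition 3 ii).

If $G$ is far, let $P$ project onto the column space of $X$, and put $K=\sqrt{2/\pi}+\delta$. For any sign vector $s$,
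$$\|Ps\|^2=s^TPs\le\|Ps\|_1\le K\sqrt p\,\|Ps\|.$$
Hence $\operatorname{tr}(P\Sigma)\le K^2p$ for all $\Sigma\in\mathcal C_p$. Also
$$\operatorname{tr}(H^{-1}P)\ge(1-\delta)\operatorname{tr}X=(1-\delta)p.$$
Inequality (2.2) gives $\Phi(H)\ge(1-\delta)^2p/K^2$, which is at least $(\pi/2-\eta)p$ for small $\delta$. Q.E.D.

A procedure need not compute $\Phi$ or name a distribution. Nevertheless, if it is accurate, the perturbations it uses give evidence that $\Phi$ is small.

*Proposition 6:* Let A2 and A3 hold, and let $\eta\in(0,1/2)$. Suppose a polynomial-time difference procedure satisfies
$$E_b\|\hat\theta_n-H^{-1}b\|^2\le(\pi/2-\eta)\,\Phi(H)/J_n$$
for every rational $H\succ0$ and every quadratic loss $\frac12\theta^TH\theta-b^T\theta$. Then NP = RP.

*Proof:* Take an instance of Proposition 5 with parameter $\eta/4$. Choose $\delta>0$ with $(1+\delta)(\pi/2-\eta)\le\pi/2-3\eta/4$, and set $\tau^{-2}=\delta J_n$. Draw $b\sim N(0,\tau^2I)$, simulate the procedure, and form $\bar\Sigma$ from its perturbations by (3.1).

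If $\Phi(H)=p$, then (3.2) gives $EV(H,\bar\Sigma)\le(\pi/2-3\eta/4)p$. By Markov's inequality,
$$V(H,\bar\Sigma)\le(\pi/2-\eta/2)p$$
with probability at least $\eta/7$.

In the other case, Lemma 1 gives $V(H,\bar\Sigma)\ge(\pi/2-\eta/4)p$ for every possible list of perturbations.

Since $\bar\Sigma\succeq\delta I/(1+\delta)$, we can evaluate $V(H,\bar\Sigma)$ in polynomial time accurately enough to separate these two thresholds. Accept when it is certified to lie below the larger one. Stop the simulation after a sufficiently large polynomial time, and generate its normal variables to polynomially many bits. These changes reduce the acceptance probability by at most $\eta/14$, and they cannot cause a false acceptance. A constant number of repetitions gives an RP algorithm for the problem in F1. Q.E.D.

*Note:* By Carathéodory's theorem, some optimal distribution is supported on at most $p(p-1)/2+1$ sign vectors. It is therefore easy to store and to sample, and the difficulty lies entirely in finding it.

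## VI. Concluding Remarks

For bounded perturbations under A1–A3, there are three levels of efficiency. Independent components attain the MSE constant $\operatorname{tr}H^{-2}$. Correlated signs attain $\Phi(H)$, which can be almost $p$ times smaller and cannot be improved in the local minimax sense. Polynomial-time procedures can guarantee $(\pi/2+\eta)\Phi(H)$ on quadratics, but not $(\pi/2-\eta)\Phi(H)$ unless NP = RP.

The hardness result concerns worst-case Hessians of very large dimension, and structured Hessians may be much easier. It also depends on the amplitude bound. If only $E\Delta_i^2\le1$ is required, the semidefinite program of Proposition 3 solves the design problem exactly.

We have made no optimality claim at $\gamma=1/6$, where bias contributes to the leading error. For a quadratic plus a sum of one-variable functions, correlation costs nothing in bias: the mean of $\hat g_k$ in (3.3) is the vector of coordinate central differences for every nonsingular sign distribution. With mixed third derivatives, the bias depends on fourth moments of $\Delta_k$. The best distribution in that case, and the cost of finding it, are not settled here.
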